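\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\gradM}{\nabla_{\!\mathcal{M}}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relu}{ReLU}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Gradient Descent Converges in Direction on\\ Non-smooth Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

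\begin{document}
\maketitle

\begin{abstract}
\noindent We study the implicit bias of discrete-time gradient descent and SGD on non-smooth semialgebraic homogeneous models, such as deep ReLU networks trained by backpropagation. Under the loss threshold of Lyu and Li and a learning rate condition that admits small constant rates, we prove that the normalized margin stays positive and that the parameter direction converges to a single KKT direction of the max-margin problem. For SGD this holds with high probability. The best earlier result in this setting assumed that the margin stays positive, and gave convergence only to the set of KKT directions. We also obtain rates, which to our knowledge are new even for gradient flow. For some $a>0$, the direction converges as $O((\log\log t)^{-a})$ and the margin as $O((\log\log t)^{-1-2a})$. These rates cannot be improved in general: a ReLU network with two neurons can approach its maximum margin with a gap of order $(\log\log t)^{-2}$. Late in training, the results extend to arbitrary constant learning rates, momentum, bias terms and skip connections.
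\end{abstract}

\section{Introduction}

A neural network can usually fit its training data in many ways, and one would like to know which of them gradient descent selects. For logistic regression on separable data the answer is complete. The weights diverge, their direction converges to the max-margin direction, and the margin gap is $O(1/\log t)$ \citep{soudry}.

The closest analogue for deep networks concerns \emph{homogeneous} models, whose output satisfies
\[
\Phi(c\theta;\sx)=c^L\Phi(\theta;\sx)\qquad\text{for all }c>0.
\]
Bias-free ReLU networks of depth $L$ are the main example. \citet{lyuli} proved that, once the loss is below a threshold, a smoothed normalized margin increases and every limit point of $\theta/\norm{\theta}$ is a KKT direction of a max-margin problem. \citet{jt} showed that for gradient flow there is only one limit point.

For ReLU networks both theorems are about gradient flow. The discrete-time analysis of Lyu and Li needs a $\mathcal C^2$ model, and removing this restriction is the first of their open questions. The obstacle is that a step across a kink can increase the loss, however small the step is. \citet{ss} gave a conditional answer: \emph{if} the normalized margin stays bounded away from zero, then all limit points are KKT directions. They did not show that this condition holds or that the direction converges, and they gave no rate for the direction or the margin.

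\subsection{Main Results}

Apart from homogeneity and a bound on the learning rate, we use two assumptions.
\begin{enumerate}
\item \textbf{Semialgebraic Model.} The output is a locally Lipschitz semialgebraic function of the parameters. This covers linear, convolutional, ReLU, LeakyReLU and max-pooling layers.
\item \textbf{Separability.} At a single time $t_0$, the exponential, logistic or cross-entropy loss is below the threshold used by \citet{lyuli}.
\end{enumerate}
Some assumption of the first kind is necessary, since the direction can fail to converge for $\mathcal C^\infty$ models \citep[Appendix J]{lyuli}.

\paragraph{Our Contribution.} We answer three questions for gradient descent and SGD.

First, \emph{can the margin be lost after $t_0$?} We show that it cannot (with high probability, in the case of SGD). Moreover, after time $t$ the normalized margin never falls more than $O(\norm{\theta(t)}^{-c})$ below its current value (Theorem~\ref{thm:mono}).

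Second, \emph{does the direction converge?} It does, and the limit is a KKT direction (Theorem~\ref{thm:main}). Our learning rate condition allows steps larger than those of \citet{lyuli} by almost a factor $\log^2(1/\Loss)$, where $\Loss$ is the current loss. The exponent in this condition is optimal.

Third, \emph{how fast does it converge?} With a constant learning rate, the errors in the direction and in the margin are $O((\log\log t)^{-a})$ and $O((\log\log t)^{-1-2a})$ for some $a>0$. In particular, the margin error is always $o(1/\log\log t)$. Both bounds are attained with $a=1/2$ by a two-neuron ReLU network, and with arbitrarily small $a$ by other models (Theorem~\ref{thm:lower}). So the $1/\log t$ rate of linear models fails already at depth two.

\section{Related Work}

\paragraph{Implicit Bias in Homogeneous Networks.} After \citet{lyuli} and \citet{jt}, \citet{cai} proved directional convergence for nearly homogeneous networks, including networks with bias terms and skip connections. Their KKT theorem and their discrete-time results require a differentiable network. \citet{gronich} treat Adam and Muon on smooth homogeneous networks. KKT directions need not be local maximizers of the margin \citep{vardi}, so stationarity is the appropriate general conclusion. On rates, \citet{smorodinsky} prove a $\Theta(1/\log t)$ rate for the input-space margin of a two-neuron ReLU network with fixed output weights.

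\paragraph{Comparison with \citet{ss}.} This is the closest earlier work. It studies constant-step SGD on the same class of models, on the event that the normalized margin has a positive lower limit. On that event, the margin converges and the direction approaches the set of KKT directions. We adopt their view of normalized SGD as a perturbed ascent on the unsmoothed margin. We go further in three ways. (1) We derive their event from a condition at one time. (2) We prove convergence to a single direction, also on the whole of their event and for every constant learning rate (Corollary~\ref{cor:any}). (3) We give rates with matching examples. Their argument also covers general o-minimal structures, whereas ours relies on power-law estimates.

\paragraph{Convergence of Subgradient Methods.} \citet{laisong} proved that bounded subgradient sequences of semialgebraic functions converge when the step sizes decrease and are of order $1/k$. \citet{cs} gave another proof, together with complexity bounds. The idea of following the iterates through nested neighborhoods of strata, and measuring progress by gradients along the strata, is due to these two works. They use Lipschitz stratifications and treat exact subgradient steps. Our updates are not exact subgradient steps for the margin, because non-minimal data points, sampling noise and momentum all perturb them. Lemma~\ref{lem:key} handles arbitrary small perturbations and needs only a $\mathcal C^1$ stratification.

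\section{Preliminaries}

\paragraph{Basic Notations.} Norms are Euclidean and $\hat x:=x/\norm{x}$. We write $\rho:=\norm{\theta}$, and $\rho(t)$, $\Loss(t)$ and so on for values at $\theta(t)$. The positive constants $C,c$ may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$.

\paragraph{Non-smooth Analysis.} A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. A map, possibly set-valued, is semialgebraic if its graph is. Following \citet{bp}, a \emph{conservative field} for a locally Lipschitz function $f$ is a locally bounded set-valued map $E$, with closed graph and nonempty values, that obeys the chain rule. That is, along each absolutely continuous path $x$, for a.e.\ $s$, we have $(f\circ x)'(s)=\dotp{h}{x'(s)}$ for all $h\in E(x(s))$.

\paragraph{Classification.} In binary classification, let $q_n(\theta):=\sy_n\Phi(\theta;\sx_n)$ for $n=1,\dots,N$ and $\Loss:=\sum_n\ell(q_n)$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. For cross-entropy, $n$ runs over the $N$ pairs $(i,j)$ of a sample and a wrong label, and $q_{ij}$ is the true score minus the score of $j$. Then $\Loss:=\sum_i\log(1+\sum_je^{-q_{ij}})$, and $\ell$ denotes the logistic loss. In all three cases put $p_n:=-\partial\Loss/\partial q_n>0$. When every $q_n\ge0$,
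\begin{equation}\label{eq:loss}
\frac{e^{-q_n}}{N+1}\le p_n\le e^{-q_n},\qquad \sum_np_n\le\Loss\le\sum_ne^{-q_n}.
\end{equation}
Let $q_{\min}:=\min_nq_n$. The \emph{normalized margin} is $\bg:=q_{\min}/\rho^L$. The smoothed margin of \citet{lyuli} is $\tg:=\ell^{-1}(\Loss)/\rho^L$, and $\tg\le\bg$.

\paragraph{Gradient Descent and SGD.} Given conservative fields $D_n$ for $q_n$, we study
\begin{equation}\label{eq:sgd}
\theta(t+1)=\theta(t)+\eta(t)\sum_n\omega_n(t)\,p_n(t)\,h_n(t),\qquad h_n(t)\in D_n(\theta(t)).
\end{equation}
Here $\theta(t)$, $h_n(t)$ and $\eta(t)>0$ are adapted to a filtration $(\cF_t)$. The sampling weights $\omega_n(t)\ge0$ are $\cF_{t+1}$-measurable, sum to $N$, and satisfy $\mathbb E[\omega_n(t)\mid\cF_t]=1$. Independently drawn uniform mini-batches of any size have this form. Gradient descent is the case $\omega_n\equiv1$.

\paragraph{KKT Directions.} The max-margin problem is
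\begin{equation}\tag{P}
\min\ \tfrac12\norm{\theta}^2\qquad\text{s.t.}\quad q_n(\theta)\ge1\quad\text{for all }n.
\end{equation}
Let $D(\theta):=\conv\bigcup\{D_n(\theta):q_n(\theta)=q_{\min}(\theta)\}$. A unit vector $\bar\theta$ with $\bg(\bar\theta)>0$ is a \emph{KKT direction} if a positive multiple of $\bar\theta$ lies in $D(\bar\theta)$. Equivalently, $\theta_*=\bar\theta/\bg(\bar\theta)^{1/L}$ satisfies $\theta_*\in\sum_n\lambda_nD_n(\theta_*)$ for some $\lambda_n\ge0$ with $\lambda_n(q_n(\theta_*)-1)=0$.

\section{Gradient Descent / SGD on Non-smooth Homogeneous Models}

\subsection{Assumptions}

\begin{enumerate}
\item[\textbf{(A1).}] (Regularity). Each $q_n:\R^d\to\R$ is locally Lipschitz and semialgebraic, and $D_n$ is a semialgebraic conservative field for $q_n$ with convex values.
\item[\textbf{(A2).}] (Homogeneity). For some $L>0$ and all $c>0$, $q_n(c\theta)=c^Lq_n(\theta)$ and $D_n(c\theta)=c^{L-1}D_n(\theta)$.
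\item[\textbf{(A3).}] (Loss). $\Loss$ is the exponential, logistic or cross-entropy loss.
\item[\textbf{(A4).}] (Separability). $\Loss(t_0)<\ell(0)$, that is, $\tg(t_0)>0$.
\item[\textbf{(A5).}] (Learning Rate). $\sum_t\eta(t)=\infty$ and, for some $B,\kappa>0$,
\[
\eta(t)\le B\,H_\kappa(\Loss(t)),\qquad H_\kappa(x):=\frac{1+1/x}{\left(\log(e+1/x)\right)^{1-2/L+\kappa}}.
\]
\end{enumerate}

One may take $D_n$ to be the Clarke subdifferential of $q_n$. Then \eqref{eq:sgd} includes every subgradient descent on $\Loss$, and the KKT conditions are exactly those of \citet{lyuli}. For a bias-free ReLU network, one may also take the convex hull of all vectors that backpropagation can return, with any subgradient used at each kink \citep{bp,ss}. The chain rule along a ray, combined with (A2), gives Euler's identity
\begin{equation}\label{eq:euler}
\dotp{\theta}{h}=Lq_n(\theta)\qquad\text{for all }h\in D_n(\theta).
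\end{equation}

Since $\inf H_\kappa>0$, a constant learning rate $\eta$ satisfies (A5) with $B=O(\eta)$. The condition of \citet{lyuli} for smooth models corresponds to $\kappa=2$, with a constant that depends on the state at time $t_0$. We allow every $\kappa>0$.

\subsection{Main Theorem: Near-Monotonicity of the Normalized Margin}

In this subsection and the next, probabilities are conditional on $\cF_{t_0}$.

\begin{theorem}\label{thm:mono}
Assume (A1)--(A3). For all $\gamma_0,\rho_0,\kappa>0$ and $0<\epsilon<\min\{1,\gamma_0\}$ there are $B_0,C,c>0$ with the following property. Suppose that (A4) holds with $\tg(t_0)\ge\gamma_0$ and $\rho(t_0)\ge\rho_0$, and that (A5) holds for $t\ge t_0$ with $B\le B_0$. Then, always for gradient descent and with probability at least $1-\epsilon$ for SGD:
\begin{enumerate}
\item $\bg(t)\ge\tg(t_0)-\epsilon$ for all $t\ge t_0$;
\item $\bg(t')\ge\bg(t)-C\rho(t)^{-c}$ for all $t'\ge t\ge t_0$;
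\item $\Loss(t)\to0$ and $\rho(t)\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Main Theorem: Convergence to a Single KKT Direction}

Let $T:=\sum_{\tau<t}\eta(\tau)$, so that $T=\eta t$ for a constant learning rate.

\begin{theorem}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:mono}, and on the same event, $\hat\theta(t)$ converges to a KKT direction $\bar\theta$. Put $\gamma_*:=\bg(\bar\theta)$. There is $a>0$ such that
\[
\norm{\hat\theta(t)-\bar\theta}=O\big((\log\log T)^{-a}\big),\qquad
|\bg(t)-\gamma_*|=O\big((\log\log T)^{-1-2a}\big).
\]
Moreover, $\rho(t)^L\sim(\log T)/\gamma_*$ and $\Loss(t)=T^{-1+o(1)}$.
\end{theorem}

The exponent $a$ and the implied constants may depend on the trajectory. The next theorem shows that neither the rates nor the range of $\kappa$ can be improved.

\begin{theorem}\label{thm:lower}
Consider gradient descent on the exponential loss.
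\begin{enumerate}
\item Let $\Phi(\theta;\sx)=v_1\relu(\dotp{w_1}{\sx})+v_2\relu(\dotp{w_2}{\sx})$, with the two inputs $(1/2,\pm\sqrt3/2)$ both labeled $+1$. There is a nonempty open set of initializations from which, for every constant $\eta\in(0,1]$, $\hat\theta(t)$ converges to a global maximizer $\bar\theta$ of $\bg$, and
\[
\norm{\hat\theta(t)-\bar\theta}\sim\sqrt{\frac{3}{\log\log t}},\qquad
\gamma_*-\bg(t)\sim\frac{3}{8(\log\log t)^2}.
\]
\item For each integer $k\ge2$, there are a model satisfying (A1) and (A2) and a trajectory for which both error bounds of Theorem~\ref{thm:main} are tight with $a=1/(2k-2)$.
\item There is a model satisfying (A1) and (A2), with positive maximum margin, on which the schedule $\eta(t)=BH_0(\Loss(t))$ fails to converge to a KKT direction for every $B>0$ and every initialization.
\end{enumerate}
\end{theorem}

\subsection{Other Main Results}

\paragraph{Momentum, Bias Terms and Skip Connections.} A ReLU network with bias terms becomes homogeneous if we add one frozen parameter $\sigma$. Multiply the bias of layer $k$ by $\sigma^{k-1}$, and multiply each skip connection that bypasses $j$ layers by $\sigma^j$. The original network is recovered at $\sigma=1$. This motivates the following setting.
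\begin{enumerate}
\item[\textbf{(N).}] Functions $Q_n(\theta,\sigma)$ and fields $D_n^+$ satisfy (A1) and (A2) on $\R^{d+1}$. The loss and the weights $p_n$ are computed from the margins $Q_n(\theta,1)$, and $h_n(t)\in\pi D_n^+(\theta(t),1)$, where $\pi$ drops the last coordinate. The term $\beta(\theta(t)-\theta(t-1))$, with $\beta\in[0,1)$, is added to the right side of \eqref{eq:sgd}.
\end{enumerate}
In this setting we put $q_n:=Q_n(\cdot,0)$ and $D_n:=\pi D_n^+(\cdot,0)$. These satisfy (A1) and (A2), and we use them to define $\bg$ and KKT directions. The functions $q_n$ are the homogenization considered by \citet{cai}. The homogeneous case is $Q_n(\theta,\sigma)=q_n(\theta)$.

\begin{theorem}\label{thm:late}
Assume (N), (A3), and (A5) with arbitrary $B$ and $\kappa$. For every $\gamma_0>0$ there are $\rho_*,C,c>0$ with the following property. Suppose that at a stopping time $t_1$,
\[
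\bg(t_1)\ge\gamma_0,\qquad\rho(t_1)\ge\rho_*,\qquad\beta\norm{\theta(t_1)-\theta(t_1-1)}\le1.
\]
Then Items 2 and 3 of Theorem~\ref{thm:mono}, with $t_1$ in place of $t_0$, and all conclusions of Theorem~\ref{thm:main} hold with conditional probability at least $1-C\rho(t_1)^{-c}$. With full batches they always hold.
\end{theorem}

\paragraph{Arbitrary Constant Learning Rates.} If $B$ is not small, the only obstruction to convergence is that the margin degenerates.

\begin{corollary}\label{cor:any}
Assume (A1)--(A3), and (A5) with arbitrary $B$ and $\kappa$. Let $\mathcal E$ be the event that $\rho(t_k)\to\infty$ and $\inf_k\bg(t_k)>0$ along some sequence $(t_k)$. The conclusions of Theorem~\ref{thm:main} hold almost surely on $\mathcal E$. Moreover, $\mathcal E$ contains the event $\{\liminf_t\bg(t)>0\}$.
\end{corollary}

\paragraph{Gradient Flow.} The same proof gives rates for the convergence established by \citet{jt}.

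\begin{corollary}\label{cor:flow}
Under (A1)--(A4), every solution of $\theta'\in\sum_np_nD_n(\theta)$ on $[t_0,\infty)$ satisfies the conclusions of Theorem~\ref{thm:main} with $T=t$.
\end{corollary}

\section{Proof Sketch: An Approximate Energy Identity}\label{sec:sketch}

This section states the key lemma and explains how it is used. Complete proofs are in the appendices.

On the open cone $\Omega:=\{q_{\min}>0\}$ define
\begin{equation}\label{eq:F}
F(x):=\tfrac12\norm{x}^2-q_{\min}(x)^{1/L}
=\tfrac12\big(\norm{x}-\bg(x)^{1/L}\big)^2-\tfrac12\bg(x)^{2/L},\qquad
G(x):=x-\frac{D(\hat x)}{L\,\bg(x)^{1-1/L}}.
\end{equation}
Both maps are semialgebraic, since (A1) and (A2) force $L$ to be rational when $\Omega\neq\emptyset$. On $\Omega$, the map $G$ is locally bounded and has closed graph and convex values. By \eqref{eq:euler},
\begin{equation}\label{eq:crit}
0\in G(x)\quad\Longrightarrow\quad\hat x\text{ is a KKT direction and }F(x)=-\tfrac12\bg(x)^{2/L}.
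\end{equation}
The set $\Omega$ splits into finitely many manifolds on which $F$ is $\mathcal C^1$ (Appendix~\ref{app:key}). We write $\gradM F(\zeta)$ for the gradient of $F$ along the manifold that contains $\zeta$.

\begin{definition}
A Lipschitz path $x$ is an \emph{$\epsilon$-trajectory} if for a.e.\ $s$ there are $y\in\Omega$ and $g\in G(y)$ with $\norm{x(s)-y}\le\epsilon$ and $\norm{x'(s)+g}\le\epsilon$.
\end{definition}

Near a kink, such a path can oscillate at unit speed. The next lemma says that it still behaves on average like a gradient flow, up to an error that is a power of $\epsilon$.

\begin{lemma}\label{lem:key}
For every compact $K\subset\Omega$ there are $\alpha,\epsilon_0,C>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $S\le1$, and let $x:[0,S]\to K$ be an $\epsilon$-trajectory. Then there is a step function $\zeta:[0,S]\to\Omega$ such that, with $u:=\gradM F(\zeta)$, each of
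\[
\norm{\zeta(s)-x(s)},\qquad\Big\|x(s)-x(0)+\int_0^su\Big\|,\qquad\Big|F(x(s))-F(x(0))+\int_0^s\norm{u}^2\Big|
\]
is at most $C\epsilon^\alpha$ for all $s\in[0,S]$.
\end{lemma}

To apply the lemma, we subtract the accumulated noise from $\theta$, interpolate linearly, and divide by a suitable scale $R\asymp\rho$. For linear models, rescalings of this kind appear in the normalized perceptron \citep{ramdas}. In the time $s=\log R$, the resulting path is an $\epsilon$-trajectory with $\epsilon=O(\rho^{-c})=O(e^{-cs})$. The errors in Lemma~\ref{lem:key} are therefore summable over unit intervals. So $F$ is almost non-increasing, and \eqref{eq:F} turns this into a lower bound on the margin. The lower bound keeps the steps small, which closes an induction. A \L{}ojasiewicz inequality then gives convergence at a polynomial rate in $s\asymp\log\log T$.

Appendix~\ref{app:key} proves the lemma. Appendices~\ref{app:path} and~\ref{app:late} carry out the argument above when $\rho$ is large. Appendix~\ref{app:early} shows that (A4) leads to that regime, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

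\section{Discussion and Future Directions}

Gradient descent and SGD on homogeneous ReLU networks converge in direction to a KKT point under the same loss threshold as gradient flow, and their worst-case rate is doubly logarithmic. Several questions remain.
\begin{itemize}
\item Our constants come from semialgebraic geometry and are not explicit. Can $B_0$ and $a$ be bounded in terms of the width and depth? Is the rate a power of $\log t$ for generic data?
\item For smooth models, \citet{lyuli} determine the loss up to a constant factor. We obtain only $T^{-1+o(1)}$. Does their sharper estimate hold for ReLU networks?
\item With momentum or bias terms, Theorem~\ref{thm:late} needs a large norm at some time. Can this be replaced by an explicit loss threshold?
\end{itemize}

\appendix

\section{The Approximate Energy Identity}\label{app:key}

\subsection{Preliminaries on Semialgebraic Sets}

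We use the following standard facts. For (F1)--(F4), see \citet{bcr} and \citet{vdm}.
\begin{enumerate}
\item[(F1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(F2)] A semialgebraic function of small $r>0$ has a convergent Puiseux expansion. If it is positive, it exceeds some power $r^A$ near $0$. If it is bounded, then near $0$ it is $\mathcal C^1$ with derivative $O(r^{-\mu})$ for some $\mu<1$.
\item[(F3)] (\L{}ojasiewicz inequality). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^c$.
\item[(F4)] Given finitely many semialgebraic sets, there is a finite partition of $\R^d$ into semialgebraic embedded $\mathcal C^1$ manifolds, called \emph{strata}, such that each given set is a union of strata. For each stratum $M$, the set $\overline M\setminus M$ is a union of strata of lower dimension.
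\item[(F5)] (Projection formula; \citealp{bdls}; \citealp[Theorem 4]{bp}). If $f$ and its conservative field $E$ are semialgebraic, the strata can be chosen so that $f|_M$ is $\mathcal C^1$ and $\Pi_\zeta h=\nabla(f|_M)(\zeta)$ for all $\zeta\in M$ and $h\in E(\zeta)$. Here $\Pi_\zeta$ is the orthogonal projection onto the tangent space of $M$ at $\zeta$.
\end{enumerate}

The property in (F5) is preserved under refinement. So we can fix one stratification that has this property for every $(q_n,D_n)$, and for which $\Omega$ and the sets $\{q_n=q_{\min}\}$ are unions of strata. If $q_n=q_{\min}$ at one point of a stratum, the equality holds on the whole stratum. Hence
\begin{equation}\label{eq:proj}
\Pi_\zeta g=\gradM F(\zeta)\qquad\text{for all }\zeta\in\Omega\text{ and }g\in G(\zeta).
\end{equation}
Let $X_j$ be the union of the strata of dimension at most $j$. These sets are closed, $X_d=\R^d$ and $X_{-1}=\emptyset$. We use the convention $\dist(\cdot,\emptyset)=\infty$.

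Fix a compact semialgebraic neighborhood $K'\subset\Omega$ of $K$. On $K'$, the function $F$ is Lipschitz, and $G$ and $\gradM F$ are bounded.

\subsection{Key Lemmas}

\begin{lemma}\label{lem:flat}
There is $A\ge1$ such that the following holds for all small $\delta>0$ and all $j$. Let $\zeta\in K'\cap X_j$ satisfy $\dist(\zeta,X_{j-1})\ge\delta$, let $y\in K'$ satisfy $\norm{y-\zeta}\le\delta^A$, and put $u=\gradM F(\zeta)$. Then:
\begin{enumerate}
\item[(a)] $\norm{\Pi_\zeta g-u}\le\delta$ for all $g\in G(y)$;
\item[(b)] if $y\in X_j$, then $\norm{(I-\Pi_\zeta)(y-\zeta)}$ and $|F(y)-F(\zeta)-\dotp{u}{y-\zeta}|$ are at most $\delta\norm{y-\zeta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta$ and $j$. We first show that some positive radius works in place of $\delta^A$. Otherwise there are violating pairs $(\zeta_i,y_i)$ with a common limit $\zeta_\infty\in K'\cap(X_j\setminus X_{j-1})$. By (F4), near $\zeta_\infty$ the set $X_j$ coincides with the stratum $M$ containing $\zeta_\infty$. Since $M$ and $F|_M$ are $\mathcal C^1$, (b) holds for large $i$. Every sequence $g_i\in G(y_i)$ is bounded and has all its limit points in $G(\zeta_\infty)$. By \eqref{eq:proj} and the continuity of $\Pi$ and $\gradM F$ on $M$, (a) also holds for large $i$. This is a contradiction.

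The supremum of the radii in $(0,1]$ that work for all $j$ is thus a positive function of $\delta$. It is semialgebraic by (F1). By (F2), it exceeds $\delta^A$ for some $A\ge1$ and all small $\delta$.
\end{proof}

The second lemma is the gradient inequality of \L{}ojasiewicz and \citet{kurdyka} on strata. We include the usual proof.

\begin{lemma}\label{lem:kl}
For each $F_*\in\R$ there are $\mu\in(1/2,1)$ and $c>0$ such that $\norm{\gradM F(\zeta)}\ge c|F(\zeta)-F_*|^\mu$ whenever $\zeta\in K'$ and $|F(\zeta)-F_*|$ is small enough.
\end{lemma}

\begin{proof}
Let $K_r:=\{\zeta\in K':|F(\zeta)-F_*|=r\}$. By (F1), $K_r$ is either empty for all small $r>0$ or nonempty for all small $r>0$. Only the second case needs proof. Choose a semialgebraic curve $\zeta(r)\in K_r$ with $\norm{\gradM F(\zeta(r))}\le\inf_{K_r}\norm{\gradM F}+r$. For small $r$ this curve stays in one stratum and is $\mathcal C^1$. By (F2), $\norm{\zeta'(r)}\le Cr^{-\mu}$ for some $\mu\in(1/2,1)$. Differentiating $|F(\zeta(r))-F_*|=r$ gives $1\le Cr^{-\mu}\norm{\gradM F(\zeta(r))}$. Hence $\inf_{K_r}\norm{\gradM F}\ge r^\mu/C-r\ge cr^\mu$.
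\end{proof}

\subsection{Proof for Lemma~\ref{lem:key}}

\begin{proof}
Let $V:=1+\sup\{\norm{g}:g\in G(y),\,y\in K'\}$. For small $\epsilon$, the path $x$ is $V$-Lipschitz. Define
\[
\alpha:=(A+1)^{-(d+1)},\qquad\delta=\delta_0:=\epsilon^\alpha,\qquad\delta_{j+1}:=\delta_j^{A+1},\qquad\tau_j:=\frac{\delta_j^A}{4V},
\]
so that $\delta_{d+1}=\epsilon$. Take $\epsilon_0$ so small that $\delta\le1/8$, that Lemma~\ref{lem:flat} applies to each $\delta_j$, and that $K'$ contains the $2\delta$-neighborhood of $K$.

\smallskip\noindent\textbf{Cutting time into blocks.}
We construct closed intervals of levels $0,\dots,d$. An interval of level $j$ will have length at most $\tau_j$, and on it $\dist(x(s),X_{j-1})\ge2\delta_j$. Begin by cutting $[0,S]$ into at most $2/\tau_0$ intervals of level $0$.

Given an interval $J$ of level $j$, consider the times $s\in J$ with $\dist(x(s),X_j)\le2\delta_{j+1}$. If there are any, call the interval from the first to the last of them a \emph{block} of level $j$. What remains of $J$ is at most two intervals, and on their closures $\dist(x(s),X_j)\ge2\delta_{j+1}$. Cut each closure into as few intervals of length at most $\tau_{j+1}$ as possible. These are the intervals of level $j+1$.

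Nothing remains at level $d$, since $X_d=\R^d$. So the blocks cover $[0,S]$ and have disjoint interiors. The number $n_j$ of intervals of level $j$ satisfies $n_{j+1}\le2n_j+1/\tau_{j+1}$. Since $\tau_{j+1}\le\tau_j/4$, induction gives $n_j\le2/\tau_j$. Therefore
\begin{equation}\label{eq:count}
n_j\delta_{j+1}\le8V\delta_j\le8V\delta.
\end{equation}

\smallskip\noindent\textbf{Estimates on one block.}
Let $[s_1,s_2]$ be a block of level $j$ and length $l$. Choose $\zeta,\zeta'\in X_j$ within $2\delta_{j+1}$ of $x(s_1)$ and $x(s_2)$ respectively. Give the step function the value $\zeta$ on this block, and put $u=\gradM F(\zeta)$.

We have $\dist(\zeta,X_{j-1})\ge2\delta_j-2\delta_{j+1}\ge\delta_j$. Every point within $2\delta_{j+1}$ of $x([s_1,s_2])$ is within $V\tau_j+4\delta_{j+1}\le\delta_j^A$ of $\zeta$. So Lemma~\ref{lem:flat} applies to all such points, with $\delta_j$ in place of $\delta$. In particular $\norm{\zeta-x(s)}\le\delta$ on the block, which is the first bound of the lemma.

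Since $\epsilon\le\delta_{j+1}$, part (a) gives $\norm{\Pi_\zeta x'(s)+u}\le2\delta$ for a.e.\ $s$ in the block. Integrating,
\[
\norm{\Pi_\zeta(x(s_2)-x(s_1))+lu}\le2\delta l.
\]
Part (b) with $y=\zeta'$, together with $\norm{\zeta'-\zeta}\le Vl+4\delta_{j+1}$, gives
\[
\norm{(I-\Pi_\zeta)(x(s_2)-x(s_1))}+\big|F(x(s_2))-F(x(s_1))-\dotp{u}{x(s_2)-x(s_1)}\big|\le C(\delta l+\delta_{j+1}).
\]
Since $u$ is bounded, the last two displays imply
\begin{equation}\label{eq:block}
\norm{x(s_2)-x(s_1)+lu}+\big|F(x(s_2))-F(x(s_1))+l\norm{u}^2\big|\le C(\delta l+\delta_{j+1}).
\end{equation}

\smallskip\noindent\textbf{Summation.}
Sum \eqref{eq:block} over the blocks contained in $[0,s]$. By \eqref{eq:count}, the total error is at most $C\delta$. The uncovered part of $[0,s]$ lies in one block, so it has length at most $\delta$ and contributes at most $C\delta$. This proves the other two bounds.
\end{proof}

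\section{Convergence of Approximate Margin Ascent}\label{app:path}

Let $\cG:=\{(\vartheta,v):\norm{\vartheta}=1,\ v\in D(\vartheta)\}$. This set is compact and semialgebraic.

\begin{definition}
A Lipschitz path $z$ in $\R^d\setminus\{0\}$, defined on an interval starting at $0$, is a \emph{$(B,\kappa)$-path} if $\dist((\hat z(r),z'(r)),\cG)\le B\norm{z(r)}^{-\kappa}$ for a.e.\ $r$.
\end{definition}

\begin{theorem}\label{thm:path}
For all $B,\kappa,\gamma_0>0$ there are $\rho_*,C,c>0$ such that every $(B,\kappa)$-path with $\bg(z(0))\ge\gamma_0$ and $\norm{z(0)}\ge\rho_*$ has the following properties.
\begin{enumerate}
\item[(a)] $\bg(z(r))\ge\frac34\gamma_0$ and $\norm{z(r)}\ge\norm{z(0)}+\frac12L\gamma_0r$ for all $r$.
\item[(b)] $\bg(z(r))\ge\bg(z(r_0))-C\norm{z(r_0)}^{-c}$ for all $r\ge r_0$.
\item[(c)] If $z$ is defined on $[0,\infty)$, then $\hat z(r)$ converges to a KKT direction $\bar\theta$. With $\gamma_*=\bg(\bar\theta)$, we have $\norm{z(r)}\sim L\gamma_*r$ and, for some $a>0$,
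\[
\norm{\hat z-\bar\theta}=O\big((\log\norm{z})^{-a}\big),\qquad|\bg(z)-\gamma_*|=O\big((\log\norm{z})^{-1-2a}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof for (a) and (b).}
Let $J$ be the largest initial interval on which $\bg(z)\ge\frac34\gamma_0$. By \eqref{eq:euler},
\begin{equation}\label{eq:radial}
\tfrac{d}{dr}\norm{z}=\dotp{\hat z}{z'}=L\bg(z)+O(\norm{z}^{-\kappa}).
\end{equation}
So for large $\rho_*$, the norm increases on $J$ at a rate between $\frac12L\gamma_0$ and $C$.

Fix $r_0\in J$. For $r\ge r_0$ in $J$, define
\[
R(r):=\frac{\norm{z(r_0)}}{\bg(z(r_0))^{1/L}}+\int_{r_0}^rL\,\bg(z)^{1-1/L},\qquad s:=\log\frac{R(r)}{R(r_0)},\qquad x(s):=\frac{z(r)}{R(r)}.
\]
Both $R$ and $\norm{z}$ are comparable to $\norm{z(r_0)}+r-r_0$. Hence $x$ stays in a compact set $K=\{C^{-1}\le\norm{x}\le C,\ \bg(x)\ge\frac34\gamma_0\}$ that does not depend on the path or on $r_0$. Differentiating,
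\[
-\frac{dx}{ds}=x-\frac{z'(r)}{L\,\bg(x)^{1-1/L}}.
\]
Let $(\vartheta,v)\in\cG$ be nearest to $(\hat z,z')$. Put $y:=\norm{x}\vartheta$ and $g:=y-v/(L\bg(\vartheta)^{1-1/L})$. Then $g\in G(y)$, and $(y,g)$ is within $C\norm{z}^{-\kappa}$ of $(x,-dx/ds)$. Thus on $[k,k+1]$, the path $x$ is an $\epsilon_k$-trajectory with $\epsilon_k=C\norm{z(r_0)}^{-\kappa}e^{-\kappa k}$.

For large $\rho_*$, Lemma~\ref{lem:key} applies on each of these intervals, with error bound
\[
e_k:=C\norm{z(r_0)}^{-\alpha\kappa}e^{-\alpha\kappa k}.
\]
Summing gives $F(x(s))\le F(x(0))+C\norm{z(r_0)}^{-\alpha\kappa}$. By \eqref{eq:F} we have $F(x)\ge-\frac12\bg(x)^{2/L}$, with equality at $x(0)$. Since $\bg$ is bounded above and away from zero on $J$, this proves (b) on $J$. Taking $r_0=0$ and $\rho_*$ large gives $\bg(z)\ge\frac78\gamma_0$ on $J$. By continuity, $J$ is the whole domain. This proves (a) and (b).

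\smallskip\noindent\textbf{Proof for (c).}
Take $r_0=0$. Then $s$ ranges over $[0,\infty)$ and $s=\log\norm{z}+O(1)$. From here on, constants may depend on the path. Let $\zeta$ and $u$ be given by Lemma~\ref{lem:key} on each $[k,k+1]$, and put
\[
F_k:=F(x(k)),\qquad E_k:=\int_k^{k+1}\norm{u}^2.
\]
Then $F_{k+1}\le F_k-E_k+e_k$. Since $F$ is bounded on $K$, the sequence $F_k$ has a limit $F_*$, and $E_k\to0$. The sequence $V_k:=F_k-F_*+2\sum_{i\ge k}e_i$ tends to $0$ and satisfies
\begin{equation}\label{eq:V}
V_k-V_{k+1}\ge E_k+e_k.
\end{equation}
In particular, $V_k>0$.

Choose $s\in[k,k+1]$ with $\norm{u(s)}^2\le E_k$. Lemma~\ref{lem:key} gives $|F(\zeta(s))-F_k|\le E_k+Ce_k$. So for large $k$, Lemma~\ref{lem:kl} applies at $\zeta(s)$ and gives $|F(\zeta(s))-F_*|\le CE_k^{1/(2\mu)}$. Since $2\mu>1$ and $e_k$ decays geometrically,
\[
V_k\le CE_k^{1/(2\mu)}+E_k+Ce_k\le C(E_k+e_k)^{1/(2\mu)}\le C(V_k-V_{k+1})^{1/(2\mu)}.
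\]
By convexity, $V_{k+1}^{1-2\mu}-V_k^{1-2\mu}\ge(2\mu-1)V_k^{-2\mu}(V_k-V_{k+1})\ge c$. As in the classical derivation of rates from a \L{}ojasiewicz exponent \citep{ab}, we obtain
\[
V_k=O(k^{-1-2a}),\qquad a:=\frac{1-\mu}{2\mu-1}>0.
\]

By \eqref{eq:V} and Cauchy--Schwarz, $\sum_{k=m}^{2m-1}\sqrt{E_k}\le\sqrt{mV_m}=O(m^{-a})$. Lemma~\ref{lem:key} gives $\norm{x(s)-x(k)}\le\sqrt{E_k}+e_k$ on $[k,k+1]$. Summing over dyadic ranges shows that $x(s)$ has a limit $x_*\in K$ and that $\norm{x(s)-x_*}=O(s^{-a})$. This is the claimed rate for $\bar\theta:=\hat x_*$.

Since $G$ is locally bounded with closed graph, $\dist(-x'(s),G(x_*))\to0$ outside a null set of times. As $G(x_*)$ is convex, integration gives $\dist(x(k)-x(k+1),G(x_*))\to0$. Hence $0\in G(x_*)$. By \eqref{eq:crit}, $\bar\theta$ is a KKT direction and $F_*=-\frac12\gamma_*^{2/L}$.

For $s\in[k,k+1]$ we have $F(x(s))\le F_k+e_k\le F_*+V_k$. Therefore
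\[
\bg(z)^{2/L}\ge-2F(x(s))\ge\gamma_*^{2/L}-O(s^{-1-2a}).
\]
Letting $r\to\infty$ in (b) gives the opposite bound $\bg(z)\le\gamma_*+C\norm{z}^{-c}$. Finally, \eqref{eq:radial} gives $\norm{z(r)}\sim L\gamma_*r$.
\end{proof}

\section{Discretization, Noise and Momentum}\label{app:late}

\subsection{Key Lemmas}

Fix $\gamma_0,B>0$ and $\kappa\in(0,1]$. Let $w(t)$ be an adapted process with $w(0)$ deterministic. Call a time $t$ \emph{regular} if $\bg(w(\tau))\ge\gamma_0/2$ and $\norm{w(\tau)}\ge\norm{w(0)}/2$ for all $\tau\le t$. Suppose that at every regular time
\[
w(t+1)=w(t)+b(t)\big(v(t)+\xi(t)\big),
\]
where $b(t)>0$ and $v(t)$ are $\cF_t$-measurable, $\mathbb E[\xi(t)\mid\cF_t]=0$, and
\begin{equation}\label{eq:H}
\norm{\xi(t)}\le B,\qquad b(t)\le B\norm{w(t)}^{1-\kappa},\qquad\dist\big((\hat w(t),v(t)),\cG\big)\le B\norm{w(t)}^{-\kappa}.
\end{equation}
Set $b(t)=0$ and $\xi(t)=0$ at all other times. Let $r(t):=\sum_{\tau<t}b(\tau)$ and $P(t):=\norm{w(0)}+r(t)$.

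\begin{lemma}\label{lem:noise}
There are $\rho_*,C,c>0$ with the following property. If $\bg(w(0))\ge\gamma_0$ and $\norm{w(0)}\ge\rho_*$, then with probability at least $1-C\norm{w(0)}^{-\kappa/2}$, and always if $\xi\equiv0$:
\begin{enumerate}
\item[(a)] every time is regular, and $\norm{w(t)}\asymp P(t)$;
\item[(b)] $\bg(w(t'))\ge\bg(w(t))-CP(t)^{-c}$ for all $t'\ge t$;
\item[(c)] if $P(t)\to\infty$, then Theorem~\ref{thm:path}(c) holds with $w(t)$ and $P(t)$ in place of $z(r)$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Bounding the noise.}
Take $\rho_*\ge2$. At regular times $v$ and $\xi$ are bounded, so $\norm{w(t)}\le CP(t)$. Hence $b(t)\le CP(t)^{1-\kappa}$ for all $t$. Since $P(\tau+1)$ is $\cF_\tau$-measurable,
\[
Y(t):=\sum_{\tau<t}\frac{b(\tau)\xi(\tau)}{P(\tau+1)^{1-\kappa/4}}
\]
is a martingale. Its squared increments sum to at most
\[
C\sum_\tau\frac{b(\tau)}{P(\tau+1)^{1+\kappa/2}}\le C\int_{P(0)}^\infty\frac{dp}{p^{1+\kappa/2}}\le C\norm{w(0)}^{-\kappa/2}.
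\]
By Doob's inequality, $\sup_t\norm{Y(t)}\le1$ with the stated probability. We work on this event. Since $P$ is non-decreasing, summation by parts shows that $U(t):=\sum_{\tau<t}b(\tau)\xi(\tau)$ satisfies
\begin{equation}\label{eq:U}
\norm{U(t)}\le2P(t)^{1-\kappa/4}.
\end{equation}

\smallskip\noindent\textbf{Induction.}
Let $c_1:=\min\{1,L\gamma_0/2\}$. We show that each $t$ is regular and satisfies $\norm{w(t)}\ge c_1P(t)/2$. This is true for $t=0$. Suppose that it is true up to time $t$.

Define $z$ on $[0,r(t+1)]$ by $z(r(\tau)):=w(\tau)-U(\tau)$ and linear interpolation. For $\tau\le t$ and $r\in(r(\tau),r(\tau+1))$, we have $z'(r)=v(\tau)$ and
\[
\norm{z(r)-w(\tau)}\le\norm{U(\tau)}+Cb(\tau)\le C\norm{w(\tau)}^{1-\kappa/4}.
\]
By \eqref{eq:H}, for large $\rho_*$ the path $z$ is a $(B',\kappa/4)$-path, with $B'$ independent of $t$ and $\rho_*$. Apply Theorem~\ref{thm:path}(a). The endpoint $z_+:=z(r(t+1))$ has margin at least $\frac34\gamma_0$ and norm at least $\max\{\norm{w(0)},c_1P(t+1)\}$. By \eqref{eq:U}, $\norm{w(t+1)-z_+}\le C\rho_*^{-\kappa/4}\norm{z_+}$. For large $\rho_*$, the claim follows at time $t+1$. This proves (a).

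We now have $\norm{w(t)-z(r(t))}\le CP(t)^{-\kappa/4}\norm{w(t)}$ for all $t$. So (b) and (c) follow from the corresponding parts of Theorem~\ref{thm:path}.
\end{proof}

The next lemma compares the negative loss gradient with an ascent direction of the margin. In the setting (N), write $Q_{\min}:=\min_nQ_n$ and $\lambda_n:=p_n/\sum_mp_m$.

\begin{lemma}\label{lem:close}
There are $C,c>0$ such that, whenever $\rho\ge1$, $Q_{\min}(\theta,1)\ge0$ and $h_n\in\pi D_n^+(\theta,1)$,
\[
\dist\Big(\big(\hat\theta,\ \rho^{1-L}\textstyle\sum_n\lambda_nh_n\big),\cG\Big)\le C\rho^{-c}.
\]
\end{lemma}

\begin{proof}
Consider all tuples consisting of a unit vector $\vartheta$, a number $\sigma\in[0,1]$, a probability vector $\lambda$, and vectors $g_n\in\pi D_n^+(\vartheta,\sigma)$. They form a compact semialgebraic set. On this set,
\[
\dist\Big(\big(\vartheta,\textstyle\sum_n\lambda_ng_n\big),\cG\Big)\le C\Big(\sigma+\sum_n\lambda_n(Q_n-Q_{\min})(\vartheta,\sigma)\Big)^c
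\]
by (F3), because the left side vanishes whenever the bracket does. Take $\vartheta=\hat\theta$, $\sigma=1/\rho$ and $g_n=\rho^{1-L}h_n$. Put $\Delta_n:=(Q_n-Q_{\min})(\theta,1)$. By \eqref{eq:loss}, $\lambda_n\Delta_n\le(N+1)\Delta_ne^{-\Delta_n}\le N+1$. So the bracket is at most $\rho^{-1}+N(N+1)\rho^{-L}$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:late}}

\begin{proof}
Condition on $\cF_{t_1}$ and shift time so that $t_1=0$. We remove the momentum by a standard change of variables \citep{ghadimi}:
\[
m(t):=\frac{\beta}{1-\beta}\big(\theta(t)-\theta(t-1)\big),\qquad w(t):=\theta(t)+m(t).
\]
Then $m(t+1)=\beta\big(m(t)+w(t+1)-w(t)\big)$. When $\theta(t)\ne0$, we also have $w(t+1)=w(t)+b(v+\xi)$ with
\[
b=\frac{\eta\rho^{L-1}}{1-\beta}\sum_np_n,\qquad v=\rho^{1-L}\sum_n\lambda_nh_n,\qquad\xi=\rho^{1-L}\sum_n(\omega_n-1)\lambda_nh_n.
\]
Since $\norm{m(0)}\le1/(1-\beta)$, we have $\bg(w(0))\ge\gamma_0/2$ for large $\rho_*$. We will apply Lemma~\ref{lem:noise} with $\gamma_0/2$ in place of $\gamma_0$, and we define regular times accordingly.

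\smallskip\noindent\textbf{Verifying \eqref{eq:H}.}
Let $\kappa_1:=\min\{1,\kappa L\}$. We claim that, for a suitable constant $C_1$, every regular time satisfies
\begin{equation}\label{eq:m}
\norm{m(t)}\le C_1\norm{w(t)}^{1-\kappa_1}.
\end{equation}
Suppose that \eqref{eq:m} holds at a regular time $t$, and that $\rho_*$ is large in terms of $C_1$. Then $\rho\asymp\norm{w}$, and $Q_n(\theta,1)=\rho^LQ_n(\hat\theta,1/\rho)\asymp\rho^L$ for all $n$, with constants independent of $C_1$. By \eqref{eq:loss}, $\Loss\le N$ and $\log(e+1/\Loss)\asymp\rho^L$. So (A5) gives
\[
\eta\sum_np_n\le\eta\Loss\le C\rho^{2-L-\kappa L}.
\]
The vectors $v$ and $\xi$ are bounded. Hence $b(t)$ and $\norm{w(t+1)-w(t)}$ are at most $C_2\norm{w(t)}^{1-\kappa_1}$, with $C_2$ independent of $C_1$.

Choose $C_1:=(1+C_2)/(1-\beta)$. Then \eqref{eq:m} holds at $t=0$, and $\beta(C_1+C_2)<C_1$. Since $\norm{w(t+1)}/\norm{w(t)}=1+O(\rho_*^{-\kappa_1})$, for large $\rho_*$ we get
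\[
\norm{m(t+1)}\le\beta(C_1+C_2)\norm{w(t)}^{1-\kappa_1}\le C_1\norm{w(t+1)}^{1-\kappa_1}.
\]
This proves \eqref{eq:m} by induction, and with it the first two bounds in \eqref{eq:H}. The third follows from Lemma~\ref{lem:close} and $\norm{\hat w-\hat\theta}\le C\norm{w}^{-\kappa_1}$. Thus \eqref{eq:H} holds with some constants in place of $B$ and $\kappa$.

\smallskip\noindent\textbf{Convergence.}
On the event of Lemma~\ref{lem:noise}, $\rho(t)\asymp P(t)$. If $P$ were bounded, then $b(t)\ge c\eta(t)$, which contradicts $\sum_t\eta(t)=\infty$. So $P(t)\to\infty$. By \eqref{eq:m}, parts (b) and (c) of that lemma transfer from $w$ to $\theta$. This gives Item 2 of Theorem~\ref{thm:mono}, convergence to a KKT direction, and both error bounds with $\log\rho$ in place of $\log\log T$. It also gives $\rho(t)\sim L\gamma_*P(t)$.

\smallskip\noindent\textbf{Bounding $\rho$ in terms of $T$.}
We have $Q_{\min}(\theta,1)\sim\gamma_*\rho^L\sim\Lambda P^L$, where $\Lambda:=\gamma_*(L\gamma_*)^L$. By \eqref{eq:loss}, both $\Loss$ and $\sum_np_n$ equal $\exp(-(\Lambda+o(1))P^L)$. Hence $\eta(t)=b(t)\exp((\Lambda+o(1))P(t)^L)$. Since $b(t)=P(t+1)-P(t)=o(P(t))$, summation gives
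\[
T=O(1)+\int_{P(0)}^{P(t)}e^{(\Lambda+o(1))p^L}\,dp=e^{(\Lambda+o(1))P(t)^L}.
\]
Therefore $\log T\sim\gamma_*\rho^L$, $\Loss=T^{-1+o(1)}$ and $\log\rho\sim\frac1L\log\log T$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:any}}

\begin{proof}
For integers $i,j\ge1$, let $t_{ij}$ be the first time at which $\bg\ge1/i$ and $\rho\ge j$. Let $\mathcal E_i$ be the event that $t_{ij}<\infty$ for all $j$, so that $\mathcal E=\bigcup_i\mathcal E_i$. Apply Theorem~\ref{thm:late} at $t_{ij}$ with $\beta=0$. For all large $j$, the probability that $\mathcal E_i$ occurs and the conclusions fail is at most $Cj^{-c}$. This probability is therefore zero.

Now suppose that $\liminf_t\bg(t)>0$. By \eqref{eq:euler}, $\rho(t+1)^2\ge\rho(t)^2+2L\eta(t)\sum_n\omega_np_nq_n$. So $\rho$ is eventually increasing. If it were bounded, the last term would eventually be at least $c\eta(t)$, a contradiction. Thus $\rho\to\infty$ and $\mathcal E$ occurs.
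\end{proof}

\section{From the Loss Threshold to Large Norm}\label{app:early}

The first lemma is the computation of \citet{lyuli}, repeated for conservative fields.

\begin{lemma}\label{lem:flow}
Let $\theta$ solve $\theta'\in\sum_np_nD_n(\theta)$, starting from a point with $\tg\ge\gamma_0>0$ and $\rho\ge\rho_0>0$. Then $\tg$ and $\rho$ are non-decreasing. For each $\rho_*$ there is $T_*$, independent of the solution, such that $\rho>\rho_*$ once time $T_*$ has elapsed.
\end{lemma}

\begin{proof}
Put $\psi:=\ell^{-1}(\Loss)$ and $\nu:=\sum_np_nq_n$. The chain rule and \eqref{eq:euler} give $\Loss'=-\norm{\theta'}^2$ and $\rho\rho'=L\nu$ almost everywhere. In particular $\psi\ge\gamma_0\rho_0^L$ throughout. For the losses in (A3), we have $\nu\ge\psi|\ell'(\psi)|$ whenever $\psi>0$ \citep[Lemma B.5 and the proof of Lemma G.2]{lyuli}. Hence $\rho'>0$ and
\[
\frac{\psi'}{\psi}=\frac{\norm{\theta'}^2}{\psi|\ell'(\psi)|}\ge\frac{(\rho')^2}{\nu}=L\frac{\rho'}{\rho}.
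\]
So $\tg=\psi/\rho^L$ is non-decreasing. While $\rho\le\rho_*$, the value $\psi$ stays in a fixed compact subset of $(0,\infty)$. Thus $(\rho^2)'\ge c$, which gives $T_*$.
\end{proof}

We transfer this to discrete time by the usual compactness argument of stochastic approximation \citep{bhs}.

\begin{lemma}\label{lem:early}
Fix $\gamma_0,\rho_0,\kappa,\epsilon$ as in Theorem~\ref{thm:mono}, and fix $\rho_*>0$. Let $t_1$ be the first time $t\ge t_0$ with $\rho(t)\ge\rho_*$. If $B_0$ is small enough, then the following holds under the hypotheses of that theorem, with probability at least $1-\epsilon/2$ and always for gradient descent: $t_1<\infty$, and $\bg(t)\ge\tg(t_0)-\epsilon/2$ for $t_0\le t\le t_1$.
\end{lemma}

\begin{proof}
If $t_1=t_0$, this follows from $\bg\ge\tg$. Otherwise, measure time by the clock $\sum_{t_0\le\tau<t}\eta(\tau)$. Let $t_2$ be the smaller of $t_1$ and the first step at which the clock reaches $T_*$. Before $t_2$ the iterates lie in the ball of radius $\rho_*$, so $\eta(t)\le CB$. For $B\le1$, the noise martingale $\sum_\tau\eta\sum_n(\omega_n-1)p_nh_n$, stopped at $t_2$, has squared increments summing to at most $CB$. By Doob's inequality, its norm stays below $B^{1/4}$ with probability at least $1-C\sqrt B$.

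We claim that, for small $B$, every run with this noise bound satisfies the conclusion. If not, take a sequence of failing runs with $B\to0$. In each run, subtract the noise from the iterates and interpolate linearly in the clock, up to step $t_2$. These paths are uniformly bounded and uniformly Lipschitz, and their durations are bounded. Along a subsequence, the durations converge, the paths converge uniformly, and their derivatives converge weakly in $L^2$.

The map $\sum_np_nD_n$ is locally bounded and has closed graph and convex values. By Mazur's lemma, the limit path solves the inclusion of Lemma~\ref{lem:flow}. It starts with $\tg\ge\gamma_0$ and $\rho\ge\rho_0$, and it stays in the closed ball of radius $\rho_*$. So its duration is less than $T_*$, which forces $t_2=t_1$ in all late runs of the subsequence. Along the limit path, $\rho\ge\rho_0$ and $\bg$ is at least the initial value of $\tg$. By uniform convergence, the late runs also satisfy the margin bound. This is a contradiction.
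\end{proof}

\begin{proof}[Proof for Theorems~\ref{thm:mono} and~\ref{thm:main}]
Take $\rho_*,C,c$ from Theorem~\ref{thm:late} for the homogeneous model, with $\beta=0$, $B=1$ and margin bound $\gamma_0/2$. Increase $\rho_*$ until $C\rho_*^{-c}\le\epsilon/2$. Then take $B_0\le1$ from Lemma~\ref{lem:early}.

On the event of that lemma, Theorem~\ref{thm:late} applies at $t_1$. The two failure probabilities sum to at most $\epsilon$, and so do the two losses of margin. This gives Theorem~\ref{thm:main}, Items 1 and 3, and Item 2 for $t\ge t_1$. For $t<t_1$ we have $\rho(t)<\rho_*$. Since $\bg$ is bounded, Item 2 holds there too after increasing $C$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:flow}]
By Lemma~\ref{lem:flow}, $\bg\ge\tg(t_0)>0$ and $\rho\to\infty$. Starting from a time at which $\rho$ is large, change time by $dr=\rho^{L-1}\sum_np_n\,dt$. By Lemma~\ref{lem:close}, the result is a $(C,c)$-path. Its speed is bounded and its norm diverges, so $r\to\infty$ and Theorem~\ref{thm:path}(c) applies. As in the proof of Theorem~\ref{thm:late}, $dt/dr=\exp((\Lambda+o(1))r^L)$. Hence $\log t\sim\gamma_*\rho^L$ and $\Loss=t^{-1+o(1)}$.
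\end{proof}

\section{Tightness of the Bounds}\label{app:lower}

This appendix proves the three items of Theorem~\ref{thm:lower}. A superscript $+$ denotes the value after one step.

\subsection{Proof for Item 1}

Let $\sx_1=(1/2,\sqrt3/2)$ and $\sx_2=(1/2,-\sqrt3/2)$. The vectors $\sx_1$, $\sx_2$ and $\sx_1+\sx_2$ all have norm $1$. Hence $q_1+q_2\le\sum_i|v_i|\norm{w_i}\le\rho^2/2$, and so $\bg\le1/4$ everywhere. The equal norms also explain the slow rate: a neuron active on one input grows almost as fast as a neuron active on both.

\paragraph{Coordinates.} Write $w_1=\alpha_1\sx_1+\alpha_2\sx_2$. Let $y_\perp$ be the coordinate of $w_2$ orthogonal to $\sx_1$, and define
\begin{gather*}
y:=\frac{v_2+\dotp{w_2}{\sx_1}}2,\qquad y_-:=\frac{v_2-\dotp{w_2}{\sx_1}}2,\qquad m:=\frac{y^2}{\alpha_1^2},\qquad f:=\frac{\alpha_2}{\alpha_1}-1,\\
\Delta:=y^2-y_-^2-\tfrac32v_1(\alpha_2-\alpha_1),\qquad J:=v_1^2-\norm{w_1}^2,\qquad\iota:=m+y^{-2}.
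\end{gather*}
For a small absolute constant $\iota_0$, let $\mathcal R$ be the open region where
\[
v_1,\alpha_1,y>0,\qquad\iota<\iota_0,\qquad|y_-|,\ |y_\perp|,\ |\Delta|,\ |J|<1.
\]
We initialize in $\mathcal R\cap\{|J|<1/2\}$. This set is nonempty: take $f>0$ small, then $\alpha_1$ large, and choose the other coordinates so that $y_-=y_\perp=J=\Delta=0$.

In $\mathcal R$, the bounds on $\Delta$, $y_-$ and $J$ give
\begin{equation}\label{eq:rel}
\frac32\,\frac{v_1}{\alpha_1}f=m+O(\alpha_1^{-2}),\qquad\frac{v_1^2}{\alpha_1^2}=1+f+f^2+O(\alpha_1^{-2}),
\end{equation}
where $\alpha_1^{-2}=m/y^2\le m\iota$. The first relation shows that $f>0$. The second then shows that $v_1/\alpha_1\ge1/2$, so $f=O(m)$. Substituting back,
\begin{equation}\label{eq:fm}
f=\tfrac23m\,(1+O(\iota)),\qquad\frac{v_1}{\alpha_1}-1=\tfrac13m\,(1+O(\iota)).
\end{equation}
So in $\mathcal R$ the first neuron is strictly active on both inputs. The second is strictly active on $\sx_1$ and strictly inactive on $\sx_2$. It follows that $q_2=v_1\alpha_1(\frac12+f)$ and $q_1=q_2+\Delta$.

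Put $\epsilon_n:=\eta e^{-q_n}$ and $g:=\epsilon_1\sx_1+\epsilon_2\sx_2$. Then $\epsilon_n\le e^{-\alpha_1^2/3}$ and $\epsilon_2=e^\Delta\epsilon_1$. One step of gradient descent reads
\[
\alpha_n^+=\alpha_n+\epsilon_nv_1,\quad v_1^+=v_1+\dotp{w_1}{g},\quad y^+=(1+\epsilon_1)y,\quad y_-^+=(1-\epsilon_1)y_-,\quad y_\perp^+=y_\perp.
\]

\paragraph{The iterates stay in $\mathcal R$.} The values $v_1,\alpha_1,y$ increase, and $|y_-|,|y_\perp|$ do not. By \eqref{eq:fm},
\begin{equation}\label{eq:mrec}
\frac1{m^+}-\frac1m=\frac1m\left[\Big(1+\frac{\epsilon_1}{1+\epsilon_1}\Big(\frac{v_1}{\alpha_1}-1\Big)\Big)^2-1\right]=\frac23\,(1+O(\iota))\log\frac{y^+}{y}.
\end{equation}
So $m$ and $\iota$ decrease. Next, since $\epsilon_2-\epsilon_1=(\epsilon_1+\epsilon_2)\tanh(\Delta/2)$,
\[
\Delta^+-\Delta=-\tfrac32v_1^+v_1(\epsilon_2-\epsilon_1)+O\big((\epsilon_1+\epsilon_2)y^2\big)=-(\epsilon_1+\epsilon_2)\alpha_1^2\Big(\tfrac32\tanh\tfrac\Delta2+O(\iota)\Big).
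\]
This increment is less than $1/2$ in absolute value, and it points toward $0$ when $|\Delta|\ge1/2$. Hence $|\Delta^+|<1$. Finally,
\[
|J^+-J|=\big|\dotp{w_1}{g}^2-v_1^2\norm{g}^2\big|\le C\alpha_1^2\epsilon_1^2\le\frac1{\alpha_1}-\frac1{\alpha_1^+},
\]
because the last expression is comparable to $\epsilon_1/\alpha_1$. So the total change of $J$ is at most $1/\alpha_1(0)<1/2$. By induction, all iterates lie in $\mathcal R$.

\paragraph{Asymptotics.} If $\sum_t\epsilon_1$ were finite, the parameters would be bounded. Then $\epsilon_1$ would be bounded away from zero, a contradiction. So $y\to\infty$. By \eqref{eq:mrec}, $m\to0$ and $1/m\sim\frac23\log y$. Since $\rho^2\sim2\alpha_1^2=2y^2/m$, we also have $\log\rho\sim\log y$.

Let $\bar\theta$ be the unit vector with $v_1=1/\sqrt2$, $w_1=(\sx_1+\sx_2)/\sqrt2$ and second neuron zero. It has $\bg(\bar\theta)=1/4$, so it is a global maximizer. In $\hat\theta$, the first neuron is within $O(m)$ of that of $\bar\theta$, and the second neuron has norm $(1+o(1))\sqrt m$. Thus $\norm{\hat\theta-\bar\theta}\sim\sqrt m$.

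Put $W:=\sqrt{1+f+f^2}=1+\frac12f+\frac38f^2+O(f^3)$. By \eqref{eq:rel}, $\rho^2/\alpha_1^2=2W^2+3Wf+O(\rho^{-2})$. Since $q_{\min}=q_2+O(1)$,
\[
\bg=\frac{1/2+f}{2W+3f}+O(\rho^{-2})=\frac14-\frac3{32}f^2+O(f^3+\rho^{-2}).
\]
Theorem~\ref{thm:late} applies at a late time and gives $\rho^2\sim4\log t$. Hence $m\sim3/\log\log t$ and $f\sim2/\log\log t$. Both claimed asymptotics follow. \qed

\subsection{Proof for Item 2}

Take $N=1$, $d=2$ and $q(\theta)=\rho^2-\theta_2^{2k}/\rho^{2k-2}$, with $q(0)=0$. This function is $\mathcal C^1$, semialgebraic and $2$-homogeneous. In polar coordinates, $q=\rho^2(1-\sin^{2k}\varphi)$. Start with $\rho$ large and $\varphi>0$ small, use a constant $\eta\le1$, and put $\epsilon:=\eta e^{-q}$.

A step has radial component $2\epsilon\rho(1-\sin^{2k}\varphi)$ and angular component $-2k\epsilon\rho\sin^{2k-1}\varphi\cos\varphi$. Hence $\log(\rho^+/\rho)\asymp\epsilon$ and $\varphi-\varphi^+\asymp\epsilon\varphi^{2k-1}$. So $\rho$ increases to infinity, $\varphi$ decreases and stays positive, and
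\[
(\varphi^+)^{2-2k}-\varphi^{2-2k}\asymp\log(\rho^+/\rho).
\]
Summing gives $\varphi\asymp(\log\rho)^{-a}$ with $a=1/(2k-2)$. The margin gap is $\sin^{2k}\varphi\asymp(\log\rho)^{-1-2a}$. By Theorem~\ref{thm:late}, $\log\rho\asymp\log\log t$. \qed

\subsection{Proof for Item 3}

Take $N=1$, $L=1$ and $q(\theta)=\theta_1-|\theta_2|$, with the Clarke subdifferential. Use the subgradient $(1,-1)$ when $\theta_2\ge0$ and $(1,1)$ otherwise. The only KKT direction is $(1,0)$. With $\eta=BH_0(\Loss)$,
\[
|\theta_2^+-\theta_2|=\theta_1^+-\theta_1=\eta\Loss\ge B\log(1/\Loss)=Bq.
\]
Suppose that $\hat\theta\to(1,0)$. Then $q\sim\theta_1$, so $|\theta_2^+-\theta_2|\ge c\,\theta_1^+$ for all large $t$. But the same convergence gives $|\theta_2^+|+|\theta_2|=o(\theta_1^+)$, a contradiction. \qed

\end{document}
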